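# The Price of Sensor and Actuator Clock Offsets in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how accurately an optimal policy can be learned when the sensors and actuators of a nonlinear plant keep different clocks. The setting is local minimax. The plant lies near an analytic plant with a controllable linearization and a smooth value function, and the learner designs the inputs of episodes that start from rest. The answer depends on one integer $r$, assumed finite, which is the bottleneck weight of a graph built from relative degrees and Lie brackets. For constant offsets bounded by $\Delta$ and noise level $\eta$, the best possible policy error lies between constant multiples of $\eta+\min\{\Delta,\eta^{1/r}\}$ and $\eta^{\alpha}+\min\{\Delta,\eta^{1/r}\}$. Here $\alpha\to1$ as the smoothness of the plant class grows, and the lower bound is for generic costs. For a two-link manipulator with independent clocks, accuracy $\varepsilon$ near the origin takes $\Theta(\varepsilon^{-4})$ noisy episodes, against nearly $\varepsilon^{-2}$ when the sensors share a clock. We also treat adversarial time-varying offsets. If a sensor with its own clock measures a state that is not directly actuated, then for generic costs no algorithm achieves an error of order below $\Delta$, even with unlimited noise-free data.**

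## I. Introduction

A cyber-physical system that learns from its own operation must merge records produced by many devices. Each device stamps its records with its own clock, so the merged data need not describe any trajectory of the plant.

Fotiadis, Kanellopoulos, Vamvoudakis and Hugues [1] asked what this does to reinforcement learning (RL). With one sensor clock and one actuator clock, they showed that the off-policy method of [2] ends close to the optimal policy if the offset is small enough. They left open the case of different clocks for all components. Their result also raises a question that concerns every algorithm: how much of the damage can be undone from the data, and how much is lost information? This paper answers that question for an arbitrary assignment of clocks to components.

*Related Work:* The analysis of [1] was extended to zero-sum games and quantized data in [3]. Both works give sufficient conditions for a particular algorithm, without lower bounds. Stabilization of a known plant under clock offsets is studied in [4]. With synchronized data, the excess cost of a learned linear-quadratic regulator decays as the inverse of the sample size [5], and this is locally minimax optimal [6].

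Joint estimation of delays and dynamics is a classical problem; see [7] for an algorithm. Structural identifiability of delays has been analyzed through frequency-domain Volterra kernels [8] and, in navigation, through symmetries [9]. We use both viewpoints. It is also classical that a small delay can be approximated by zeros, and that singular Fisher information can produce fractional rates [10]. We know of no earlier minimax rate for policy learning under clock offsets, even for linear plants.

Our proofs borrow the interaction representation of geometric control [11] and the square-root scaling of Lie bracket averaging [12]. The lower bound gives each group of components its own time variable, an idea taken from multi-time quantum theory [13].

*Contributions:* Under the assumptions of Section II, we make three contributions.

1. We define a synchronization index $r$ and give a scheme for which constant offsets, of any bounded size, add an error of order at most $\min\{\Delta,\eta^{1/r}\}$.
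2. We prove that, for generic costs, no learner can improve this term (Theorem 1).
3. We show that time-varying offsets can create an error that no amount of data removes (Theorem 2).

*Notation:* For vector fields $X,Z$, we write $L_Xh=\nabla h^{\mathrm T}X$ and $\mathrm{ad}_XZ=[X,Z]=DZ\,X-DX\,Z$. Pullback and pushforward by a diffeomorphism $\Phi$ are $\Phi^*$ and $\Phi_*$. The coordinate vectors are $e_j$, or $\partial_j$ when viewed as fields. Positive constants $c,C$ may change between lines and never depend on $\eta$ or $\Delta$.

## II. Problem Formulation and Preliminaries

### A. Sensor-Actuator Clock Mismatches

A plant is a tuple $P=(f,g_1,\dots,g_m)$ of vector fields on $\mathbb R^n$, with dynamics

$$\dot x=f(x)+g(x)u,\qquad g=[g_1\ \cdots\ g_m],\qquad f(0)=0.\tag{1}$$

Its *components* are the sensors $\mathsf S_i$, which measure $x_i$, and the actuators $\mathsf A_j$, which apply $u_j$. A known partition specifies which components share a clock.

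Component $a$ has an unknown offset $\delta_a$ with $|\delta_a|\le\Delta$, and components that share a clock have equal offsets. We let $0\le\Delta\le\bar\Delta$, where $\bar\Delta>0$ is fixed but arbitrary. Until Section III-E, the offsets are constant and the same in all episodes.

Fix $T>0$ and let $\mathcal I=[-\bar\Delta,T+\bar\Delta]$. Each episode starts with the plant at rest at the origin. The learner chooses a measurable command $v$ with $\|v\|_\infty\le1$ that vanishes outside $\mathcal I$. The applied input and the log, recorded on $\mathcal I$, are

$$u_j(t)=v_j(t-\delta_{\mathsf A_j}),\qquad \mathcal Y_{P,\delta}(v)_i(t)=x_i(t+\delta_{\mathsf S_i}).\tag{2}$$

Adding one constant to all offsets leaves $\mathcal Y_{P,\delta}$ unchanged. Also, the learner can shift its commands and logs by any guess $\delta^\circ\in[-\bar\Delta,\bar\Delta]^{n+m}$. It thereby observes $\mathcal Y_{P,\delta-\delta^\circ}(v)$ on $[0,T]$, for any $v$ supported in $[0,T]$.

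### B. Optimal Control

The objective is to minimize $\int_0^\infty(Q(x)+u^{\mathrm T}Ru)\,dt$, where $R\succ0$, over inputs that drive the state to the origin. The Hamilton-Jacobi-Bellman equation and the associated policy are

$$H_P(x,\nabla V):=\nabla V^{\mathrm T}f-\tfrac14\nabla V^{\mathrm T}gR^{-1}g^{\mathrm T}\nabla V+Q=0,\qquad \mu=-\tfrac12R^{-1}g^{\mathrm T}\nabla V.\tag{3}$$

We work near a nominal plant $P_0$.

**Assumption 1.** The function $Q$ is smooth and positive definite, and $\nabla^2Q(0)\succ0$. For $P_0$, equation (3) has a smooth positive definite solution $V_0$ on a neighborhood of a compact set $\Omega=\{V_0\le c_\Omega\}$, where $c_\Omega>0$. □

**Assumption 2.** The linearization of $P_0$ at the origin is controllable, and each point of $\Omega$ is reachable from the origin in time less than $T$ with $\|u\|_\infty\le1$. The fields of $P_0$ are smooth and bounded, with bounded derivatives of every order. They are analytic on an open ball $\mathcal B$ that contains $\Omega$ and the closure of the set reachable within time $T+4\bar\Delta$ with $\|u\|_\infty\le1$. □

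Only the restriction of a plant to $\mathcal B$ will matter. For an analytic plant whose reachable set is bounded, global boundedness can therefore be arranged by a cutoff.

For fixed $P_0$, $R$ and $\Omega$, equation (3) expresses $Q$ on $\Omega$ in terms of $V_0$. A property holds for *generic costs* if it holds on an open dense subset of the costs satisfying Assumption 1, in the topology induced by $V_0\in C^\infty(\Omega)$.

### C. The Synchronization Index

We assign an *order* to each pair of components, using the nominal fields on $\mathcal B$. Components that share a clock have order $0$. For different clocks, two sensors have order $\infty$, and

$$\mathrm{ord}(\mathsf S_i,\mathsf A_j)=\inf\{k\ge1:\ L_{g_j}L_f^{k-1}x_i\not\equiv0\},$$

$$\mathrm{ord}(\mathsf A_j,\mathsf A_l)=\inf\{k\ge1:\ [g_l,\mathrm{ad}_f^{k-1}g_j]\not\equiv0\}.$$

Let $\phi_t$ be the flow of $f$. If a pair has order $k\in[1,\infty)$, let $B_{ab}$ be the nonzero function or field in its definition. Taylor's formula gives, uniformly on $\mathcal B$,

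$$L_{g_j}(x_i\circ\phi_\lambda),\ \text{respectively}\ [g_l,\phi_\lambda^*g_j],\quad=\quad\frac{\lambda^{k-1}}{(k-1)!}B_{ab}+O(|\lambda|^k).\tag{4}$$

For infinite order, the left side is $O(|\lambda|^k)$ for every $k$. The order of two actuators is symmetric, because $[g_l,\phi_\lambda^*g_j]=\phi_\lambda^*[\phi_{-\lambda}^*g_l,g_j]$.

**Definition 1.** The *synchronization index* $r$ is the least $k\ge1$ for which the pairs of order at most $k$ form a connected graph on the components. □

**Assumption 3.** The index $r$ is finite. □

### D. Learning with Clock Offsets

Fix an integer $s\ge\max\{2r+4,\,n+7\}$ and a sufficiently small $\gamma>0$. Define

$$\mathcal P=\{P:\ f(0)=0,\ \|P-P_0\|_{C^s}\le\gamma\},\qquad \alpha=1-\frac{n+6}{2s}>\frac12 .$$

A *model* is a pair $(P,\delta)$ with $P\in\mathcal P$ and $\delta$ as in Section II-A. We consider two kinds of measurement noise.

- **(B)** Each log is observed with an arbitrary error of sup norm at most $\eta$. The number of episodes is unlimited.
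- **(W)** Each log is observed with independent standard Gaussian white noise. There are $N$ episodes, and $\eta:=N^{-1/2}$.

A learner knows $\mathcal P$, $\Delta$, $\eta$ and the cost. It may be randomized and may choose each command using the earlier episodes. It returns a policy $\hat\mu$.

As in [1], the target is the optimal policy $\mu_P$ of the physical plant. The *minimax error* $\mathcal E(\eta,\Delta)$ is the infimum of all $\varepsilon$ for which some learner achieves $\sup_\Omega|\hat\mu-\mu_P|\le\varepsilon$ with probability at least $9/10$ in every model.

## III. Main Results

### A. Sensitivity of the Optimal Policy

We first relate changes of the plant to changes of the policy.

**Lemma 1.** *Let Assumptions 1–2 hold. Each $P\in\mathcal P$ has an optimal value function $V_P\in C^2(\Omega)$, and*

$$\|V_P-V_{\tilde P}\|_{C^1(\Omega)}+\sup_\Omega|\mu_P-\mu_{\tilde P}|\le C\|P-\tilde P\|_{C^1(\Omega)}.\tag{5}$$

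*If $P_\epsilon=P_0+\epsilon P'+O(\epsilon^2)$ in $C^s$, with $P'=(f',g_1',\dots,g_m')$, then $\mu_{P_\epsilon}=\mu_{P_0}+\epsilon\mu'+o(\epsilon)$ uniformly on $\Omega$. If $\mu'\equiv0$, there is $V'\in C^1(\Omega)$ such that the nominal fields satisfy*

$$L_XV'=-L_{X'}V_0,\qquad X\in\{f,g_1,\dots,g_m\}.\tag{6}$$

*Proof.* Let $F_0$ be the nominal closed-loop field given by (3). On a compact sublevel set $\Omega^+\subset\mathcal B$ slightly larger than $\Omega$, we have $L_{F_0}V_0\le-Q\le-c|x|^2$. The quadratic part of (3) shows that $\nabla^2V_0(0)\succ0$ and that $DF_0(0)$ is Hurwitz. Hence the origin is a hyperbolic equilibrium of the Hamiltonian field of $H_{P_0}$, and the graph of $\nabla V_0$ over $\Omega^+$ lies in its stable manifold.

Compact pieces of a stable manifold depend $C^1$-continuously on the vector field in the $C^1$ topology [14]. The stable manifold of a hyperbolic Hamiltonian equilibrium is Lagrangian [15]. After shrinking $\Omega^+$ slightly, we thus obtain solutions $V_P$ of (3) on this contractible set, with $V_P(0)=0$, $\nabla V_P(0)=0$, and $V_P\to V_0$ in $C^2$ as $P\to P_0$.

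Every field $F$ that is $C^1$-close to $F_0$ and vanishes at $0$ satisfies $L_FV_0\le-c|x|^2$. Its flow $\varphi_t$ preserves $\Omega$ and enters any fixed neighborhood of $0$ in bounded time. Since $DF$ is close to $DF_0(0)$ there,

$$|\varphi_t(x)|+\|D\varphi_t(x)\|\le Ce^{-ct},\qquad x\in\Omega.\tag{7}$$

Completing the square shows that $V_P$ is optimal among trajectories that stay in $\Omega^+$. A trajectory that leaves costs at least $\min_{\partial\Omega^+}V_P>\max_\Omega V_P$ after its last return. So $V_P$ is the optimal value on $\Omega$.

Subtracting the equations for $P$ and $\tilde P$ gives $L_F(V_{\tilde P}-V_P)=-E$, where

$$F=f-\tfrac14gR^{-1}g^{\mathrm T}\nabla(V_P+V_{\tilde P}),\qquad E=(H_{\tilde P}-H_P)(x,\nabla V_{\tilde P}).$$

Thus $V_{\tilde P}-V_P=\int_0^\infty E\circ\varphi_t\,dt$. We have $E(0)=0$ and $\|E\|_{C^1(\Omega)}\le C\|P-\tilde P\|_{C^1(\Omega)}$, so (7) yields (5).

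For the family $P_\epsilon$, dominated convergence gives $V_{P_\epsilon}=V_0+\epsilon V'+o(\epsilon)$ in $C^1$. With $\varphi_t$ now the flow of $F_0$,

$$V'=\int_0^\infty\big(\nabla V_0^{\mathrm T}(f'+g'\mu_{P_0})\big)\circ\varphi_t\,dt,\qquad \mu'=-\tfrac12R^{-1}\big(g'^{\mathrm T}\nabla V_0+g^{\mathrm T}\nabla V'\big).\tag{8}$$

If $\mu'\equiv0$, the second formula gives (6) for each $g_j$. Differentiating the first along $F_0$ then gives (6) for $f$. ■

We call the cost *sensitive to $P'$* if $\mu'\not\equiv0$.

**Lemma 2.** *Let Assumptions 1–2 hold and $n\ge2$. Suppose that, on $\mathcal B$, $P'$ is analytic and differs from $\vartheta P_0$ for every $\vartheta\in\mathbb R$. Then generic costs are sensitive to $P'$.*

*Proof.* Openness follows from (7) and (8). For density, let $\mathcal L$ be the linear space of smooth functions that, in place of $V_0$, make (6) solvable. It suffices to find $\chi\notin\mathcal L$ with compact support in $\operatorname{int}\Omega\setminus\{0\}$. Indeed, for small $\lambda$, the function $V_0+\lambda\chi$ defines through (3) a cost satisfying Assumption 1, and it belongs to $\mathcal L$ for at most one $\lambda$.

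Suppose that every such $\chi$ belongs to $\mathcal L$. By controllability, the Lie algebra of $f,g_1,\dots,g_m$ has full rank near $0$. Since $n\ge2$, there is a ball $O\subset\operatorname{int}\Omega\setminus\{0\}$ on which this rank is full and the fields themselves span at least two dimensions.

Let $X$ be a constant linear combination of the fields, and $X'$ the same combination of their variations. Around a point of $O$ where $X\ne0$, take a coordinate cube in which $X=\partial/\partial z_1$. Let $\chi$ be supported in a closed ball inside the cube.

Outside that ball, the corresponding $V'$ is annihilated by all the fields. The complement of the ball in the cube is connected, so $V'$ is constant there by the Chow–Rashevskii theorem [11]. Hence $\int L_{X'}\chi\,dz_1=0$ along every $z_1$-line.

Replacing $\chi$ by $(z_k-z_k^0)\chi$, for $k\ge2$, and integrating along lines with $z_k=z_k^0$ shows that $X'$ has no transverse component. Integration by parts then gives $X'=\vartheta_XX$ with $L_X\vartheta_X=0$.

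If $X$ and $Z$ are independent at a point, linearity forces $\vartheta_X=\vartheta_{X+Z}=\vartheta_Z$ there. Therefore $P'=\vartheta(x)P_0$ on $O$, with $\vartheta$ annihilated by all the fields. So $\vartheta$ is constant, and analyticity extends the identity to $\mathcal B$. This is a contradiction. ■

### B. Learning Scheme

The scheme first calibrates the clocks. A pair of order $k$ produces a jump in the $(k-1)$-th derivative of a Volterra kernel, and the position of that jump is the pair's relative offset.

A *test* is a quantity $\int_0^T\psi(t)\,\mathcal Y_{P,\delta-\delta^\circ}(v)_i(t)\,dt$, where $\delta^\circ$, $i$, a command $v$ supported in $[0,T]$, and a weight $|\psi|\le1$ are prescribed. One episode measures it, up to noise. Put $d_\ell=2^{1-\ell}\bar\Delta$ and

$$d(\delta,\tilde\delta)=\max_{\mathrm{ord}(a,b)\le r}\big|(\delta_a-\delta_b)-(\tilde\delta_a-\tilde\delta_b)\big|.$$

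**Lemma 3.** *Let Assumptions 1–3 hold. There are constants $c_0,K_0>0$ and sets $\mathcal T_\ell$, $\ell\ge0$, of at most $K_0$ tests each, with the following property. If two models $(P,\delta)$ and $(\tilde P,\tilde\delta)$ satisfy $d(\delta,\tilde\delta)\in[d_\ell,2d_\ell]$, then some test in $\mathcal T_\ell$ differs between them by at least $c_0d_\ell^{\,r}$.*

*Proof.* It suffices to construct tests for each pair $(a,b)$ of order $k\in[1,r]$, assuming that this pair attains the maximum in $d$.

By controllability, smooth inputs bounded by $1/2$ and compactly supported in $(0,T/2)$ steer $P_0$ onto a neighborhood of $0$ at time $T/2$. By analyticity, one such input $u^\circ$ reaches a point $x^\circ$ with $B_{ab}(x^\circ)\neq0$. Let $\chi$ be a smooth bump near $T/2$, with $0\le\chi\le1$, supported where $u^\circ=0$. Write $\tau=\delta-\delta^\circ$.

*Step 1: the kernels.* Let $\Phi_t$ be the flow of $P$ under the inputs $u_j^\circ(t-\tau_{\mathsf A_j})$, started at a fixed time before they act. Set $G_j(t)=\Phi_t^*g_j$ and $h_i(t)=x_i\circ\Phi_t$. Under an additional input $w$, the variable $\xi=\Phi_t^{-1}(x)$ satisfies

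$$\dot\xi=\sum_jw_j(t)G_j(t)(\xi),\qquad x_i(t)=h_i(t)(\xi(t)).$$

Iterating this equation gives the following derivatives. Let $w_1,w_2\in\{\chi(t)\cos\omega t,\ \chi(t)\sin\omega t\}$.

If $(a,b)=(\mathsf S_i,\mathsf A_j)$, let $\mathcal Z(\beta)$ be the test of sensor $i$ with weight $w_1$ and command $u^\circ+\beta w_2e_j$. Then $\partial_\beta\mathcal Z(0)$ equals

$$\iint w_1(t)w_2(\sigma)K(t,\sigma)\,dt\,d\sigma.\tag{9}$$

Here $K=K^+$ for $t-\sigma>\theta:=\tau_b-\tau_a$ and $K=K^-$ for $t-\sigma<\theta$, with

$$K^+=\big(L_{G_j(\sigma+\tau_b)}h_i(t+\tau_a)\big)(0),\qquad K^-=0 .$$

If $(a,b)=(\mathsf A_j,\mathsf A_l)$, choose $i$ with $B_{ab}(x^\circ)_i\ne0$. Choose a smooth bump $0\le\psi\le1$ supported shortly after $\chi$. Let $\mathcal Z(\beta)$ be the test of sensor $i$ with weight $\psi$ and command $u^\circ+\beta_1w_1e_j+\beta_2w_2e_l$. Then $\partial_{\beta_1}\partial_{\beta_2}\mathcal Z(0)$ equals (9), with

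$$K^+=\int_{t+\tau_a}^\infty\psi(t'-\tau_{\mathsf S_i})\big(L_{G_l(\sigma+\tau_b)}L_{G_j(t+\tau_a)}h_i(t')\big)(0)\,dt',$$

$$K^-=\int_{\sigma+\tau_b}^\infty\psi(t'-\tau_{\mathsf S_i})\big(L_{G_j(t+\tau_a)}L_{G_l(\sigma+\tau_b)}h_i(t')\big)(0)\,dt'.$$

In both cases, the functions

$$\kappa^\pm(\lambda)=\int\chi(\sigma+\lambda)\chi(\sigma)K^\pm(\sigma+\lambda,\sigma)\,d\sigma$$

have fixed compact support. They are bounded in $C^{r+1}$ uniformly over models and guesses, and they depend continuously on $(P,\tau)$ in $C^r$. Integrating by parts $k+1$ times on each side of $\lambda=\theta$ gives

$$M(\omega):=\iint\chi(t)\chi(\sigma)e^{-\mathrm i\omega(t-\sigma)}K\,dt\,d\sigma=e^{-\mathrm i\omega\theta}\sum_{p=1}^k\frac{J_p}{(\mathrm i\omega)^p}+O(\omega^{-k-1}),\tag{10}$$

where $J_p=(\kappa^+-\kappa^-)^{(p-1)}(\theta)$.

For $P=P_0$ and $\tau=0$, let $x(\cdot)$ be the trajectory under $u^\circ$. By (4), the coefficient $J_k$ equals, in the two cases,

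$$\int\chi(\sigma)^2B_{ab}(x(\sigma))\,d\sigma,\qquad \iint\chi(\sigma)^2\psi(t')\,e_i^{\mathrm T}D\phi_{t'-\sigma}(x(\sigma))B_{ab}(x(\sigma))\,d\sigma\,dt'.$$

Both are nonzero when the bumps are concentrated near $T/2$. By continuity, $|J_k|\ge c$ for all $P\in\mathcal P$ and all $|\tau|\le\gamma_1$, for some $\gamma_1>0$. We let $\delta^\circ$ range over a finite $\gamma_1$-net of $[-\bar\Delta,\bar\Delta]^{n+m}$, and from now on use a guess within $\gamma_1$ of $\delta$.

*Step 2: measuring $M(\omega)$ with inputs of fixed amplitude.* We claim that the derivatives of $\mathcal Z$ of order $2r+2$ are $O(\omega^{-r-1})$ for $|\beta|_\infty\le1/2$, uniformly over models and guesses.

Put $\rho=\omega^{-1/2}$ and $\zeta=\rho\beta$. The oscillating part of the input can be written as $\rho\dot U(t,\zeta)$, where $U$ is linear in $\zeta$ and initially zero. The coefficients of $\rho^2\dot U$ are shifts of $w_1,w_2$, so they are bounded. One integration by parts shows that the coefficients of $U$ are also bounded uniformly in $\omega$.

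Let $F(t,x)$ be the field under the base input. For large $\omega$, the change of variables $z=x-\rho\,g(x)U$ is close to the identity, and

$$\dot z=\big(I_n-\rho D_x(gU)\big)F-D_x(gU)\,g\,\rho^2\dot U .$$

The right side has derivatives in $(z,\zeta)$, up to order $s-1$, bounded uniformly in $\omega$. By Gronwall's inequality, the $\zeta$-derivatives of $z$, and hence of $x$, are uniformly bounded up to order $2r+2$. Since $\partial_\beta=\rho\,\partial_\zeta$, the claim follows.

Thus $\mathcal Z$ is within $O(\omega^{-r-1})$ of its Taylor polynomial of degree $2r+1$. Fix a finite-difference formula, with nodes in $|\beta|_\infty\le1/2$, that is exact for such polynomials. It recovers (9) up to $O(\omega^{-r-1})$. Combining the four choices of $(w_1,w_2)$ expresses $M(\omega)$, up to $O(\omega^{-r-1})$, as a combination of a fixed number of tests with fixed coefficients.

*Step 3: comparing the models.* Let $\Lambda$ be a large constant. Include in $\mathcal T_\ell$ the tests of Step 2 at the frequencies

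$$\omega=\nu\omega_0,\qquad \nu=1,\dots,2k,\qquad \omega_0\in\{\Lambda/d_\ell,\ (\Lambda+1)/d_\ell\}.$$

Let $D$ be the largest difference between the two models on these tests. By (10),

$$(\mathrm i\omega)^ke^{\mathrm i\omega\theta}\big(M(\omega)-\tilde M(\omega)\big)=q(\omega)-e^{\mathrm i\omega(\theta-\tilde\theta)}\tilde q(\omega)+O(1/\omega),$$

where $q,\tilde q$ are polynomials of degree less than $k$ and $q(0)=J_k$.

The two possible angles $\omega_0(\theta-\tilde\theta)$ differ by an amount in $[1,2]$. One of them is therefore at distance at least $1/2$ from $2\pi\mathbb Z$. Choose it, and put $\varsigma=e^{\mathrm i\omega_0(\theta-\tilde\theta)}$.

The $2k$ sequences $\nu^p$ and $\nu^p\varsigma^\nu$, $0\le p<k$, are linearly independent on $\nu=1,\dots,2k$. Indeed, they form a basis of solutions of a linear recurrence of order $2k$. The admissible $\varsigma$ form a compact set, so the corresponding inverse matrices are uniformly bounded. Consequently,

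$$c\le|q(0)|\le C\max_\nu\big|q(\nu\omega_0)-\varsigma^\nu\tilde q(\nu\omega_0)\big|\le C\big(\omega_0^kD+1/\omega_0\big),$$

with $C$ independent of $\Lambda$. Since $\omega_0\ge\Lambda/(2\bar\Delta)$, a large $\Lambda$ absorbs the last term and ensures $\omega_0\ge1$. Hence $D\ge c\,\omega_0^{-r}\ge c_0d_\ell^{\,r}$. ■

Once the clocks are approximately aligned, smooth inputs identify the plant.

**Lemma 4.** *Let Assumptions 1–3 hold and let $\eta$ be small. Suppose a guess $\hat\delta$ and a bound $\bar\tau$ are given such that $\delta-\hat\delta$ is within $\bar\tau$ of a constant vector in each entry. Then the learner can find $\hat P\in\mathcal P$ with*

$$\|\hat P-P\|_{C^1(\Omega)}\le C(\bar\tau+\eta^\alpha).$$

*This holds surely under (B). Under (W), it holds with probability $19/20$ using at most $N/2$ episodes.*

*Proof.* Fix $\bar x\in\Omega$ and $\bar u\in\{0,e_1/2,\dots,e_m/2\}$. By Assumption 2, some input steers $P_0$ from $0$ to $\bar x$ during an interval $[t_0,t_1]\subset(0,T)$. Approximate it in $L^1(t_0,t_1)$ by a smooth admissible input that is supported in $(t_0,T)$ and equals $\bar u$ at $t_1$. The new input reaches $\bar x$ from a point arbitrarily near $0$.

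By controllability, a linear $n$-parameter family of small smooth inputs supported in $(0,t_0)$ parametrizes a neighborhood of $0$. Concatenation gives inputs $u_p$, with $p$ in a cube and $u_p(t_1)=\bar u$. Their trajectories $x_P(p,t)$ make $x_{P_0}(\cdot,t_1)$ a chart around $\bar x$.

For each $\bar u$, finitely many such charts cover $\Omega$. This remains true, with uniformly bounded inverse derivatives, for all $P\in\mathcal P$. Since $\partial_tx_P(p,t_1)=(f+g\bar u)(x_P(p,t_1))$, we obtain

$$\|P-\tilde P\|_{C^1(\Omega)}\le C\max_{\text{charts}}\|x_P-x_{\tilde P}\|_{C^2}.\tag{11}$$

After compensating by $\hat\delta$, the learner observes $y_{P,\tau}(p,t)=\mathcal Y_{P,\tau}(u_p)(t)$ for some $|\tau|_\infty\le\bar\tau$. This function is bounded in $C^s$ jointly in $(p,t,\tau)$. In particular, $\|y_{P,\tau}-x_P\|_{C^2}\le C\bar\tau$.

Take a grid of mesh $h\asymp\eta^{1/s}$ in $p$, and average each log over consecutive time intervals of length $h$. Under (B), these averages have errors at most $\eta'=\eta$. Under (W), repeat each input at least $cNh^n$ times. A Gaussian union bound shows that, with probability $19/20$, all errors are at most

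$$\eta'=C\eta\,h^{-(n+1)/2}\sqrt{\log(1/h)} .$$

Choose any $\hat P\in\mathcal P$ and $|\hat\tau|_\infty\le\bar\tau$ that fit all averages within $\eta'$. The true pair is one such choice.

A block of $s$ consecutive data in each of the $n+1$ directions determines a polynomial of degree less than $s$. Taylor's formula and rescaling on such blocks give

$$\|y_{\hat P,\hat\tau}-y_{P,\tau}\|_{C^2}\le C(h^{s-2}+h^{-2}\eta')\le C\eta^\alpha .$$

The claim follows from (11). ■

The two stages are combined below, with $K_1$ a sufficiently large constant.

**Algorithm 1** Learning with Clock Calibration

1. Let $L$ be the largest integer with $d_L^{\,r}\ge K_1\eta$.
2. Measure the tests in $\mathcal T_0,\dots,\mathcal T_L$. Under (W), average each test in $\mathcal T_\ell$ over $\lceil 2^{\ell-L}N/(8K_0)\rceil$ episodes.
3. Choose any model that fits every test in every $\mathcal T_\ell$, $\ell\le L$, within $c_0d_\ell^{\,r}/3$. Let $\hat\delta$ be its offsets.
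4. Obtain $\hat P$ from Lemma 4 with $\bar\tau=(n+m)\min\{4\Delta,d_L\}$.
5. Return $\hat\mu=\mu_{\hat P}$. If either fit is infeasible, return $\mu_{P_0}$.

### C. A Plant that Imitates a Clock Offset

Suppose $r\ge2$. Fix a connected component $\mathcal S$ of the graph of pairs of order at most $r-1$. Every pair with exactly one member in $\mathcal S$, called a *cross pair*, has order at least $r$. Let $I$ and $J$ index the sensors and actuators in $\mathcal S$.

Using the nominal fields, define

$$\Theta_\epsilon(z)_i=\begin{cases}\phi_\epsilon(z)_i,&i\in I,\\ z_i,&i\notin I,\end{cases}\qquad g_j^\epsilon=\begin{cases}\phi_\epsilon^*g_j,&j\in J,\\ g_j,&j\notin J.\end{cases}$$

For small $\epsilon>0$, the map $\Theta_\epsilon$ is a diffeomorphism fixing $0$. Set

$$P_\epsilon=(\Theta_\epsilon)_*(f,g_1^\epsilon,\dots,g_m^\epsilon).$$

With $W=\sum_{i\in I}f_i\partial_i$ and $\bar W=f-W$, differentiation gives $P_\epsilon=P_0+\epsilon P'+O(\epsilon^2)$ in $C^s$, where

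$$f'=[f,W],\qquad g_j'=[g_j,W]\ \ (j\notin J),\qquad g_j'=-[g_j,\bar W]\ \ (j\in J).\tag{12}$$

The next lemma shows that this synchronized plant differs from $P_0$ at order $\epsilon$, yet reproduces the logs of a desynchronized $P_0$ to order $\epsilon^r$.

**Lemma 5.** *Let Assumptions 1–3 hold and $r\ge2$. Uniformly over all commands $v$,*

$$\|\mathcal Y_{P_\epsilon,0}(v)-\mathcal Y_{P_0,\epsilon\mathbf 1_{\mathcal S}}(v)\|_\infty\le C\epsilon^r.\tag{13}$$

*Moreover, generic costs are sensitive to the variation* (12).

*Proof.* Logs depend continuously on commands in $L^1$, so we may take $v$ smooth. Let $u$ and $x$ be the input and state of the model $(P_0,\epsilon\mathbf 1_{\mathcal S})$. Put

$$Z_1(t)=\sum_{j\in J}u_j(t)\phi_t^*g_j,\qquad Z_2(t)=\sum_{j\notin J}u_j(t)\phi_t^*g_j,\qquad h_i(t)=x_i\circ\phi_t .$$

Then $\xi(t)=\phi_{-t}(x(t))$ solves $\dot\xi=(Z_1(t)+Z_2(t))(\xi)$. For $|t-t'|\le\epsilon$, formula (4) gives

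$$[Z_1(t'),Z_2(t)],\quad L_{Z_2(t)}h_i(t')\ \ (i\in I),\quad L_{Z_1(t')}h_i(t)\ \ (i\notin I)\quad=\quad O(\epsilon^{r-1}).\tag{14}$$

These bounds hold within distance $O(\epsilon)$ of $\xi(t)$, since the corresponding states lie in $\mathcal B$.

Let $\Psi_{t',t}$ be the flow of $Z_1$ from time $t$ to time $t'$. For $t\le t'\le t+\epsilon$, define the two-time state $\pi(t',t)=\Psi_{t',t}(\xi(t))$. We have

$$\Psi_{t',t}^*Z_2(t)-Z_2(t)=\int_t^{t'}\Psi_{\sigma,t}^*[Z_1(\sigma),Z_2(t)]\,d\sigma=O(\epsilon^r).$$

Therefore

$$\partial_{t'}\pi=Z_1(t')(\pi),\qquad \partial_t\pi=D\Psi_{t',t}\,Z_2(t)(\xi(t))=Z_2(t)(\pi)+O(\epsilon^r).\tag{15}$$

Now write the state of the model $(P_\epsilon,0)$ as $\Theta_\epsilon(\phi_t(\zeta(t)))$. Since $v_j(t)=u_j(t+\epsilon)$ for $j\in J$,

$$\dot\zeta=\big(Z_1(t+\epsilon)+Z_2(t)\big)(\zeta).$$

By (15), $\pi(t+\epsilon,t)$ solves the same equation up to $O(\epsilon^r)$. Both start at $0$, so Gronwall's inequality gives $\zeta(t)=\pi(t+\epsilon,t)+O(\epsilon^r)$. We now compare the logs.

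- For $i\in I$, they are the values of $h_i(t+\epsilon)$ at $\zeta(t)$ and at $\pi(t+\epsilon,t+\epsilon)$. By (14) and (15), moving the second argument of $\pi$ from $t$ to $t+\epsilon$ changes this value by $O(\epsilon^r)$.
- For $i\notin I$, they are the values of $h_i(t)$ at $\zeta(t)$ and at $\pi(t,t)$. Moving the first argument gives the same bound.

This proves (13).

For the last claim we verify the hypotheses of Lemma 2. If $n=1$, every actuator with $g_j\not\equiv0$ has order at most $1$ with the sensor, and the other actuators have only orders $0$ and $\infty$. A finite index would then equal $1$. Hence $n\ge2$.

Suppose $P'=\vartheta P_0$ on $\mathcal B$. For $j\notin J$, the vector $g_j'(0)=DW(0)g_j(0)$ is supported on $I$. The vector $g_j(0)$ vanishes on $I$, because cross pairs have order at least $2$. So $\vartheta g_j(0)=0$. The same holds for $j\in J$, using $\bar W$. Controllability gives $\vartheta=0$.

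By (12), $W$ then commutes with $\bar W$ and with each $g_l$, $l\notin J$, while $\bar W$ commutes with each $g_j$, $j\in J$. For $i\in I$ we also have $L_{\bar W}x_i=0$. Thus, for $i\in I$, $j\in J$, $l\notin J$ and all $k\ge0$,

$$L_{g_l}L_f^kx_i=L_W^kL_{g_l}x_i=0,\qquad [g_l,\mathrm{ad}_f^kg_j]=\mathrm{ad}_W^k[g_l,g_j]=0 .$$

Symmetrically, $L_{g_j}L_f^kx_i=0$ for $i\notin I$ and $j\in J$. Every cross pair therefore has infinite order, contradicting Assumption 3. ■

### D. The Minimax Error

**Theorem 1.** *Let Assumptions 1–3 hold and let the offsets be constant. Under either (B) or (W), for all sufficiently small $\eta>0$ and all $\Delta\in[0,\bar\Delta]$,*

$$c\Big(\eta+\min\{\Delta,\eta^{1/r}\}\Big)\ \le\ \mathcal E(\eta,\Delta)\ \le\ C\Big(\eta^\alpha+\min\{\Delta,\eta^{1/r}\}\Big).$$

*The upper bound holds for every cost and is achieved by Algorithm 1. The lower bound holds for every cost if $r=1$. If $r\ge2$, it holds for every cost sensitive to* (12), *and hence for generic costs. For such costs, $\mathcal E(\eta,\Delta)\asymp\min\{\Delta,\eta^{1/r}\}$ whenever $r\ge2$ and $\Delta\ge\eta^\alpha$.*

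*Proof. Upper bound.* Consider the event that each test in $\mathcal T_\ell$, $\ell\le L$, is measured within $c_0d_\ell^{\,r}/3$. Under (B), the errors are at most $T\eta$, so the event holds when $K_1$ is large.

Under (W), calibration uses at most $N/4+K_0(L+1)\le N/2$ episodes. Since $d_\ell^{\,2r}\ge2^{2r(L-\ell)}K_1^2/N$, the event fails with probability at most

$$2K_0\sum_{\ell\le L}\exp\big(-cK_1^2\,2^{(2r-1)(L-\ell)}\big).$$

This is below $1/20$ for large $K_1$.

On this event, the true model is feasible in Step 3. The chosen model differs from it by less than $c_0d_\ell^{\,r}$ on each test in $\mathcal T_\ell$. Lemma 3 therefore excludes $d(\delta,\hat\delta)\in[d_L,4\bar\Delta]$. We also have $d(\delta,\hat\delta)\le4\Delta$.

The pairs of order at most $r$ form a connected graph, so the bound $\bar\tau$ in Step 4 is valid. As $d_L\le C\eta^{1/r}$, Lemma 4 and (5) give the upper bound.

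*Lower bound.* Suppose the logs of two models differ by at most $c_1\eta$ for every command, where $c_1$ is a small constant. Under (B), the noise can make their data identical. Under (W), the chain rule bounds the Kullback–Leibler divergence between the two data distributions by $CNc_1^2\eta^2=Cc_1^2$, for every adaptive learner. Pinsker's inequality then bounds their total variation distance by $1/2$.

In either case, two disjoint events cannot have probability $9/10$ in the respective models. Hence $\mathcal E$ is at least half the distance between the two optimal policies.

First compare $(P_0,0)$ with the synchronized plant whose fields are

$$f+\tfrac14(2\epsilon+\epsilon^2)\,gR^{-1}g^{\mathrm T}\nabla V_0,\qquad(1+\epsilon)g,$$

where $V_0$ is cut off outside a neighborhood of $\Omega^+$. The function $V_0$ still solves (3), so the optimal policy is $(1+\epsilon)\mu_{P_0}$. Moreover, $\mu_{P_0}\not\equiv0$, because $g(0)\neq0$ and $\nabla^2V_0(0)\succ0$. The logs differ by $O(\epsilon)$. Taking $\epsilon=c\eta$ gives $\mathcal E\ge c\eta$, which settles the case $r=1$.

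For $r\ge2$, compare $(P_\epsilon,0)$ with $(P_0,\epsilon\mathbf 1_{\mathcal S})$, where $\epsilon=c\min\{\Delta,\eta^{1/r}\}$. Both are models, since $\mathcal S$ does not split any shared clock. By (13), their logs differ by at most $c_1\eta$. By Lemma 1 and sensitivity, their optimal policies differ by at least $c\epsilon$. ■

For linear plants, the gap between $\eta$ and $\eta^\alpha$ closes.

**Corollary 1.** *Let Assumptions 1–3 hold, with $P_0$ linear on $\mathcal B$ and $Q$ quadratic. Restrict $\mathcal P$ to plants that are linear on $\mathcal B$. If $r=1$, or if the cost is sensitive to* (12), *then $\mathcal E(\eta,\Delta)\asymp\eta+\min\{\Delta,\eta^{1/r}\}$ for small $\eta$ and all $\Delta\in[0,\bar\Delta]$.*

*Proof.* Both comparison plants in the lower bound are linear when constructed before the cutoff.

For the upper bound, (11) shows that the smooth map from the system matrices to the trajectories $x_P$ has an injective derivative at $P_0$. Finitely many tests with inputs $u_p$ therefore form a bi-Lipschitz chart of the linear plants near $P_0$. After calibration, these tests are measured with error $O(\eta+\bar\tau)$, with probability $19/20$. Fitting them replaces Step 4 of Algorithm 1. ■

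*Remark* 1. For $r\ge2$ and a sensitive cost, a synchronization protocol improves the order of the error only if it brings $\Delta$ below $\eta^{1/r}$. Letting two components share a clock sets their order to zero. Definition 1 thus identifies which shared clocks lower the exponent. □

### E. Time-Varying Offsets

We now replace $\delta_a$ in (2) by a function $\delta_a(t)$ whose magnitude and Lipschitz constant are both at most $\Delta$. An adversary may choose these functions anew for each command. The logs are noise-free and the number of episodes is unlimited. Let $\mathcal E_{\mathrm{tv}}(\Delta)$ be the resulting minimax error.

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose some sensor $\mathsf S_i$ shares its clock with no other component, and the nominal plant has $L_{g_j}x_i\equiv0$ on $\mathcal B$ for all $j$. Then, for generic costs and all sufficiently small $\Delta>0$,*

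$$c\,\Delta\le\mathcal E_{\mathrm{tv}}(\Delta)\le C\Delta^\alpha .$$

*Proof.* The inputs $u_p$ in Lemma 4 are uniformly Lipschitz. Their logs therefore differ from the synchronized logs by $O(\Delta)$. Lemma 4 under (B), with $\eta=C\Delta$ and $\bar\tau=0$, together with (5), gives the upper bound.

For the lower bound, let $W=f_i^2\partial_i$ and $P_\epsilon=(\mathrm{id}+\epsilon W)_*P_0$. Fix a command, and let $x$ be the nominal trajectory. The velocity $w(t)=\dot x_i(t)=f_i(x(t))$ is bounded and Lipschitz, uniformly over commands. The synchronized log of $P_\epsilon$ equals $x$, except that its $i$-th entry is $x_i+\epsilon w^2$.

We seek an offset for $\mathsf S_i$ such that

$$x_i(t+\delta(t))=x_i(t)+\epsilon w(t)^2 .$$

Set $\delta(t)=0$ where $w(t)=0$. Elsewhere, $|\lambda|\le2\epsilon|w(t)|$ implies $|w(t+\lambda)-w(t)|\le C\epsilon|w(t)|$. For small $\epsilon$, the equation therefore has a unique solution with $|\delta(t)|<2\epsilon|w(t)|$.

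This solution is locally Lipschitz on $\{w\ne0\}$, where almost everywhere

$$w(t+\delta)\,\dot\delta=w(t)-w(t+\delta)+2\epsilon w(t)\dot w(t).$$

Thus $|\dot\delta|\le C\epsilon$. Since $\delta$ is continuous and vanishes on $\{w=0\}$, it is $C\epsilon$-Lipschitz throughout. With $\epsilon=c\Delta$, the offset is admissible, and $P_0$ produces exactly the synchronized logs of $P_\epsilon$.

It remains to apply Lemma 2 to $P'=([f,W],[g_1,W],\dots,[g_m,W])$. Controllability and the hypothesis on $\mathsf S_i$ imply $n\ge2$. Suppose $P'=\vartheta P_0$ on $\mathcal B$. The field $W$ vanishes to second order at $0$, so $g'(0)=0$ and $\vartheta=0$.

Then $W$ commutes with all the fields and is transported along trajectories. As $W(0)=0$, it vanishes on the reachable set. Hence $x_i$ never leaves $0$, contradicting controllability.

So generic costs are sensitive to $P'$. By Lemma 1, the two indistinguishable plants have optimal policies at distance at least $c\Delta$. ■

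## IV. Examples

*Two clocks.* In the arrangement of [1], the sensors share one clock and the actuators share another. Since $g\not\equiv0$, the index is $r=1$. Constant offsets of any bounded size leave an error $O(\eta^\alpha)$.

*Two-link manipulator.* Consider the model of [16] used in [1],

$$M(q)\ddot q+V_m(q,\dot q)\dot q+F_d\dot q+F_s(\dot q)=u .$$

It is analytic, fully actuated, and independent of $q_1$. Bounded torques produce bounded states on bounded time intervals. For any $Q$ as in Assumption 1, the local stable-manifold construction [15] gives a smooth $V_0$. Assumptions 1–2 therefore hold for a small enough $\Omega$, after a cutoff.

Give each of the six components its own clock. The velocity sensors and the actuators are connected by pairs of order $1$. The least order of a pair containing a position sensor is $2$. Hence $r=2$.

Take $\mathcal S$ to consist of the sensor of $q_1$. Then $W=\dot q_1\partial_{q_1}$ and $f'+g'u=\ddot q_1\partial_{q_1}$. If $\mu'\equiv0$, identity (6) would force $\oint\ddot q_1\,\partial_{q_1}V_0\,dt=0$ along every periodic trajectory in $\Omega$. For $q(t)=(a\sin t,0)$, this integral is

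$$-\pi a^2\,\partial_{q_1}^2V_0(0)+O(a^3),$$

which is nonzero for small $a>0$. So every such cost is sensitive, including the one used in [1].

For fixed $\Delta>0$, Theorem 1 gives $\mathcal E\asymp N^{-1/4}$ under (W). Accuracy $\varepsilon$ thus takes $\Theta(\varepsilon^{-4})$ episodes. If each position sensor shares a clock with a velocity sensor, then $r=1$ and $O(\varepsilon^{-2/\alpha})$ episodes suffice.

*Integrator chain.* For $\dot x_1=x_2,\ \dots,\ \dot x_n=u$ with $n\ge2$ and independent clocks, $r=n$. The same periodic test, with $x_1=a\sin\omega t$ and first $\omega$, then $a$, chosen small, shows that every cost is sensitive. For fixed $\Delta>0$, the sample complexity is $\Theta(\varepsilon^{-2n})$.

*Synchronization through a Lie bracket.* Let $\dot x_1=-x_1+u_1$ and $\dot x_2=-x_2+(1+x_1)u_2$, with four independent clocks. The pairs $(\mathsf S_1,\mathsf A_2)$ and $(\mathsf S_2,\mathsf A_1)$ have infinite order, and the linearization is decoupled. However, $[g_1,g_2]=\partial_2$, so $r=1$. Here the nonlinearity carries the timing information that links the two halves of the plant.

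## V. Conclusion

Under Assumptions 1–3 and for generic costs, constant clock offsets contribute the term $\min\{\Delta,\eta^{1/r}\}$ to the error of learning an optimal policy. The index $r$ is computed from the plant and the assignment of clocks. With adversarial time-varying offsets and an independently clocked sensor of an indirectly actuated state, a residual error of the kind allowed in [1] is unavoidable for generic costs, whatever the algorithm.

The upper bounds require designed experiments and concern data, not computation. The lower bounds assume no structural knowledge beyond membership in $\mathcal P$; an exactly known kinematic relation, for example, can exclude the comparison plants. For nonlinear classes, the offset-free term is only bracketed between $\eta$ and $\eta^\alpha$. Process noise and offsets that persist in the deployed feedback loop remain to be treated.

## References

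[1] F. Fotiadis, A. Kanellopoulos, K. G. Vamvoudakis, and J. Hugues, "Impact of sensor and actuator clock offsets on reinforcement learning," *American Control Conference*, 2022.

[2] Y. Jiang and Z.-P. Jiang, "Robust adaptive dynamic programming and feedback stabilization of nonlinear systems," *IEEE Trans. Neural Networks and Learning Systems*, vol. 25, 2014.

[3] F. Fotiadis, A. Kanellopoulos, K. G. Vamvoudakis, and J. Hugues, "On the effect of clock offsets and quantization on learning-based adversarial games," *Automatica*, 2024.

[4] M. Wakaiki, K. Okano, and J. P. Hespanha, "Stabilization of systems with asynchronous sensors and controllers," *Automatica*, vol. 81, 2017.

[5] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

[6] B. D. Lee, I. Ziemann, A. Tsiamis, H. Sandberg, and N. Matni, "The fundamental limitations of learning linear-quadratic regulators," arXiv:2303.15637, 2023.

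[7] H. Ha, J. S. Welsh, and M. Alamir, "Useful redundancy in parameter and time delay estimation for continuous-time models," arXiv:1703.09344, 2017.

[8] G. Szlobodnyik and G. Szederkényi, "Structural identifiability analysis of nonlinear time delayed systems with generalized frequency response functions," *Kybernetika*, vol. 57, 2021.

[9] J. Kelly, P. T. Kyaw, and M. Giamou, "Lost in time? Continuous symmetry and identifiability in aided inertial navigation with unknown measurement delays," arXiv:2607.03699, 2026.

[10] A. Rotnitzky, D. R. Cox, M. Bottai, and J. Robins, "Likelihood-based inference with singular information matrix," *Bernoulli*, vol. 6, 2000.

[11] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[12] J. Kurzweil and J. Jarník, "Limit processes in ordinary differential equations," *Z. Angew. Math. Phys.*, vol. 38, 1987.

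[13] S. Tomonaga, "On a relativistically invariant formulation of the quantum theory of wave fields," *Progress of Theoretical Physics*, vol. 1, 1946.

[14] J. Palis and W. de Melo, *Geometric Theory of Dynamical Systems*, ch. 2. Springer, 1982.

[15] A. J. van der Schaft, "On a state space approach to nonlinear $H_\infty$ control," *Systems & Control Letters*, vol. 16, 1991.

[16] R. Kamalapurkar, H. Dinh, S. Bhasin, and W. E. Dixon, "Approximate optimal trajectory tracking for continuous-time nonlinear systems," *Automatica*, vol. 51, 2015.
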